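# The price of not-yet-treated comparison groups: Bias amplification under bounded violations of parallel trends

Claude

*Autonomous unpublished manuscript*

Marcus and Sant'Anna propose a staggered difference-in-differences (DID) estimator that updates its not-yet-treated comparison group every period, and they describe a trade-off between robustness and efficiency. We ask how far this trade-off can be improved when every comparison of two groups at two dates violates parallel trends by at most $\delta$. The worst-case bias is $\delta$ with a never-treated comparison group, but $\delta$ times one plus the cumulative adoption hazard with their estimator. For Gaussian errors with a common covariance and a nondecreasing concave variogram, we show that in every design some chain of long differences estimates a group-time effect within a universal constant of the minimax risk. We then study random-walk errors and the final-period effect for a large first group, with $K$ equal comparison groups that adopt one per period until one remains. Among all estimators whose bias is at most $B\delta$ for every $\delta$, the smallest variance grows like $K^{1/\lfloor B\rfloor}$ for fixed $B\ge1$. For $B=a\log K$ with $0<a\le1$, it is asymptotically $a^2(2e^{1/a-1}-1)$ times the efficient variance. A weighted average of sample means, based on a new parallel trends assumption that leaves pre-trends free, attains this limit.

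## 1 Introduction

When a policy reaches different units at different dates, a researcher using DID has to decide which units stand in for the treated. Never-treated units are one option, but there may be few of them. Units that are not yet treated are more plentiful, but they leave the comparison group as they adopt. Callaway and Sant'Anna (2021) (henceforth C&S) give an estimator for each choice, based on a single long difference.

Marcus and Sant'Anna (2021) (henceforth M&S) stress that these choices rest on different parallel trends assumptions (PTAs). Under a strong PTA, they construct an efficient generalized method of moments (GMM) estimator. They also propose a simpler estimator, denoted $ny+$, that adds up one-period comparisons with all units still untreated. It uses more data than the C&S estimators, and its PTA places no restriction on pre-trends. Harmon (2022) shows that this stepwise construction is efficient under random-walk errors. In that case it may seem that one can have robustness and efficiency together.

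In this paper, we show that this is not so once parallel trends is only approximately true. We suppose that every two-group, two-date comparison is wrong by at most $\delta$. We call an estimator's worst-case bias, divided by $\delta$, its *amplification*. The C&S estimators have amplification one. For $ny+$, it is one plus the cumulative adoption hazard. Our main results are lower bounds showing how much of this amplification any estimator, linear or not, must accept in exchange for precision.

First, we consider arbitrary staggered designs, with Gaussian errors that have a common covariance and a nondecreasing concave variogram. An estimator of a group-time effect with amplification below $k+1$ can beat the variance of the best chain of $k$ long differences only by an explicit factor that does not depend on the design. It follows that chains are minimax up to a universal constant.

Next, we take random-walk errors and a rollout in which a large first group is compared with $K$ equal groups that leave one at a time. For the final-period effect, the best variance at fixed amplification $B$ has order $K^{1/\lfloor B\rfloor}$. Thus, accepting 1.9 times the bias of the never-treated estimator leaves the variance at order $K$, while accepting twice that bias reduces it to order $\sqrt K$. The same integer thresholds appear in the minimax risk and in the length of honest confidence intervals.

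Finally, we find the exact asymptotic frontier near full efficiency in this rollout. Staying within a constant factor of the efficient variance requires amplification of order $\log K$. The constant, however, can be improved: in the limit, half of the bias of $ny+$ can be removed for 11% more variance. The estimator that does so comes from a family of PTAs connecting the never-treated PTA with the one proposed by M&S.

Our analysis draws on several literatures. Borusyak, Jaravel and Spiess (2024), Harmon (2022), and Chen, Sant'Anna and Xie (2025) study efficiency under exact parallel trends; see also Bellégo, Benatia and Dortet-Bernadet (2025) on chaining in unbalanced panels. Bounded violations follow Manski and Pepper (2018) and Rambachan and Roth (2023). The closest work on bias is Aguilar-Loyo (2025) and Liu (2026); see also Arkhangelsky and Samkov (2024). They decompose the bias of the imputation and C&S estimators into group-level violations, with the same hazard weights that appear in our Proposition 3.1. That proposition is a simple relative of their results, and its mechanism resembles chain drift in price indices (Szulc, 1983).

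Donoho (1994), Low (1995), and Armstrong and Kolesár (2018, 2021) reduce Gaussian bias–variance problems to convex programs, and our passage from arbitrary to linear estimators uses their ideas. What we add is the analysis of that program for staggered adoption. We are not aware of earlier results on the near-optimality of chains, the integer thresholds, or the limiting frontier.

Section 2 sets up the problem, and Section 3 treats general designs. Section 4 studies the rollout, Section 5 introduces the new estimator, and Section 6 reports magnitudes. Section 7 concludes. All proofs are in the Appendix.

## 2 Difference-in-differences with approximately parallel trends

### 2.1 Framework

There are periods $s=1,\dots,T$. Group $j\in\{2,\dots,T\}$ contains the $n_j$ units first treated in period $j$, and group $\infty$ contains the never-treated units. We hold adoption dates fixed and ignore empty groups. Let
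$$R_s=\{j:j>s\},\qquad N_s=\sum_{j\in R_s}n_j$$
denote the groups still untreated in period $s$ and their total size.

The expected outcome of group $j$ in period $s$ is
$$\mu_{j,s}=m_{j,s}+\tau_{j,s}1\{s\ge j\}.$$
Here $m_{j,s}$ is the mean untreated outcome, and the group-time effects $\tau_{j,s}=ATT(j,s)$ are unrestricted. We write $\theta=(m,\tau)$, use $\bar Y_{j,s}$ for sample means, and use $\Delta$ for first differences in time. The target is $\tau_{g,t}$, where $2\le g\le t\le T$, $n_g>0$ and $N_t>0$.

**Assumption 2.1 (Sampling).** The units' outcome vectors $Y_i=(Y_{i1},\dots,Y_{iT})'$ are independent. In group $j$ they are $N(\mu_j,\Sigma)$, with $\Sigma$ known, positive definite, and common to all groups.

**Assumption 2.2 (Serial dependence).** $\operatorname{Var}(Y_{is}-Y_{ir})=\gamma(|s-r|)$, where the variogram $\gamma$ is nondecreasing and concave on $\{0,\dots,T-1\}$.

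**Assumption 2.3 (Parallel trends up to $\delta$).** For all groups $j,j'$ and all periods $r,s$,
$$\big|(m_{j,s}-m_{j,r})-(m_{j',s}-m_{j',r})\big|\le\delta .$$
We write $m\in\mathcal M(\delta)$.

Lower bounds proved under Assumption 2.1 remain valid in any larger model. The bias and variance formulas for our estimators use only the first two moments. Assumption 2.2 covers white noise, stationary AR(1) errors with a nonnegative coefficient, random walks, and independent sums of these, with or without unit effects. By *random-walk errors* we mean $\gamma(h)=\sigma^2h$.

With $\delta=0$, Assumption 2.3 is the strongest PTA in M&S, their Assumption 2.5. With $\delta>0$, groups may drift apart, but by a bounded amount. This describes, for instance, bounded transitory shocks to group means, or a one-time shift that precedes adoption.

### 2.2 The different comparison groups

The estimators we construct have the form
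$$\hat\tau_w=\sum_{s=g}^t\Big(\Delta\bar Y_{g,s}-\sum_{j\in R_s}w_{j,s}\,\Delta\bar Y_{j,s}\Big),\qquad w_{j,s}\ge0,\quad\sum_{j\in R_s}w_{j,s}=1, \tag{2.1}$$
with $w_{j,s}=0$ for $j\notin R_s$.

A *chain with $L$ links* is given by dates $g-1=s_0<s_1<\dots<s_L=t$. During link $i$, it uses the units that remain untreated at the end of that link:
$$w_{j,s}=\frac{n_j}{N_{s_i}}1\{j>s_i\},\qquad s_{i-1}<s\le s_i .$$
It is therefore a sum of $L$ ordinary two-period DID estimators. The one-link chain is the not-yet-treated estimator of C&S. The chain with a link for every period is $ny+$. The never-treated estimator sets $w_{\infty,s}=1$.

### 2.3 Measures of robustness and efficiency

The *amplification* $A(\hat\tau)$ of an arbitrary estimator is the smallest $B\in[0,\infty]$ such that
$$|E_\theta\hat\tau-\tau_{g,t}|\le B\delta\quad\text{for all }\delta\ge0,\ m\in\mathcal M(\delta),\text{ and }\tau,$$
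where we set $A(\hat\tau)=\infty$ if no finite $B$ works. Fix any $\theta_0$ at which parallel trends holds exactly. The *frontier* is
$$V(B)=\inf\{\operatorname{Var}_{\theta_0}(\hat\tau):A(\hat\tau)\le B\}.$$
Lemma A.1 shows that it does not depend on $\theta_0$.

When $\delta$ is known, we also consider the minimax risk
$$\mathcal R(\delta)=\inf_{\hat\tau}\ \sup_{m\in\mathcal M(\delta),\,\tau}E_\theta(\hat\tau-\tau_{g,t})^2 .$$
Both infima include nonlinear estimators. The second also includes biased procedures, such as those that choose a comparison group after looking at pre-trends.

## 3 Changing the comparison group amplifies bias

### 3.1 How large is the amplification?

Consider the stylized example of M&S, with four periods, groups $3$, $4$ and $\infty$, and target $\tau_{3,4}$. Suppose the untreated mean of group 3 is flat, that of group 4 rises by $\delta$ in period 3, and that of group $\infty$ rises by $\delta$ in period 4. Assumption 2.3 holds, and the never-treated estimator has bias $-\delta$. The $ny+$ estimator picks up both increases, so its bias is
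$$-\delta\Big(1+\frac{n_4}{n_4+n_\infty}\Big).$$
The deviation of group 4 stays in the estimate after that group has left. With many groups, this happens at every departure.

**Proposition 3.1.** *Let Assumptions 2.1 and 2.2 hold.*

*(i) Suppose that in (2.1) each sequence $s\mapsto w_{j,s}$ weakly increases and then weakly decreases. Then $A(\hat\tau_w)=\sum_j\max_s w_{j,s}$.*

*(ii) Let $q_0=0$ and $q_i=1/N_{s_i}$ for $i\ge1$. A chain with $L$ links has*
$$A=1+\sum_{i=2}^L\Big(1-\frac{N_{s_i}}{N_{s_{i-1}}}\Big)\le L,\qquad \operatorname{Var}=\frac{\gamma(t-g+1)}{n_g}+\sum_{i=1}^L(q_i-q_{i-1})\,\gamma(t-s_{i-1}). \tag{3.1}$$

In particular, both C&S estimators have amplification one, whereas
$$A(ny+)=1+\sum_{s=g+1}^t\frac{n_s}{N_{s-1}}.$$
This is at most $1+\log(N_g/N_t)$, and it is close to that value when adoption is gradual.

**Remark 3.1.** One cannot reduce $A(ny+)$ while remaining unbiased under Assumption 5.1 of M&S, the PTA behind $ny+$, stated with the sample group shares. Every array of observable means is compatible with that PTA. An estimator that is unbiased under it must therefore have the same expectation as $ny+$ everywhere.

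### 3.2 Can a different estimator avoid it?

One might try negative weights, pre-treatment outcomes, or nonlinear corrections. The next result limits what all of these can achieve. Let $V_k$ be the smallest variance of a chain with at most $k$ links. Set $\kappa=1$ for random-walk errors and $\kappa=8$ otherwise.

**Proposition 3.2.** *Let Assumptions 2.1 and 2.2 hold. In every design, every estimator has amplification at least one. For every integer $k\ge1$,*
$$V(B)\ge\frac1\kappa\Big(\frac{k+1-B}{k}\Big)^2V_k\qquad\text{for }1\le B<k+1, \tag{3.2}$$
$$\sqrt{V(B)}\le(k+1-B)\sqrt{V_k}+(B-k)\sqrt{V_{k+1}}\qquad\text{for }k\le B\le k+1. \tag{3.3}$$

Applying (3.2) with both $k$ and $k+1$ shows that (3.3) is tight within the factor $(2k+1)\sqrt\kappa$. This factor does not involve the number of periods or the group sizes.

The proof extracts a chain from an arbitrary estimator. Moving backward from period $t$, we keep the current comparison group for as long as the estimator gives it weight at least $\varepsilon$. During that stretch, the estimator bears a fixed share of that group's sampling noise. When the weight drops below $\varepsilon$, we start a new link. Each new link exposes the estimator to more than $(1-\varepsilon)\delta$ of bias from a fresh set of groups, so there cannot be many links.

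**Corollary 3.1.** *Under Assumptions 2.1 and 2.2, in every design and for every $\delta>0$,*
$$\frac1{13\kappa}\min_{k\ge1}\{k^2\delta^2+V_k\}\le\mathcal R(\delta)\le\min_{k\ge1}\{k^2\delta^2+V_k\}.$$

**Remark 3.2.** These comparisons concern Assumption 2.3, and they do not contradict the identification result of M&S. If their PTA holds exactly, $ny+$ is unbiased and the never-treated estimator need not be. If only one-period violations are bounded by $\delta$, all estimators (2.1) have the same worst-case bias, $(t-g+1)\delta$.

## 4 Integer thresholds in a gradual rollout

We now turn to a design in which the frontier can be computed.

**Assumption 4.1 (Gradual rollout).** $T=K+1$ and $\gamma(h)=\sigma^2h$. Group 2 has $K\nu$ units, and each of the $K$ groups $3,\dots,T,\infty$ has $\nu$ units. The target is $\tau_{2,T}$.

The target is the last point of the event-study curve. Let $v=\sigma^2/\nu$ and $H_K=\sum_{r=1}^K1/r$. By Proposition 3.1, the never-treated estimator has amplification $1$ and variance $v(1+K)$. The $ny+$ estimator has amplification $H_K$ and variance $v(1+H_K)$.

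As in Harmon (2022), the latter is the smallest variance of any estimator that is unbiased under exact parallel trends. In this design, efficient GMM thus has nothing to add to $ny+$.

### 4.1 What does each unit of amplification buy?

**Proposition 4.1.** *Under Assumptions 2.1 and 4.1, for every integer $k\ge1$ and $k\le B<k+1$,*
$$\frac{(k+1-B)^2}{k}\Big((K+1)^{1/k}-1\Big)\le\frac{V(B)}{v}\le1+k(K+1)^{1/k}.$$
*Hence, for fixed $B\ge1$, $V(B)/v$ has exact order $K^{1/\lfloor B\rfloor}$ as $K\to\infty$.*

The exponent changes only at integers. Every fixed bound on amplification forces a variance that is polynomial in $K$, although the efficient variance is logarithmic.

### 4.2 What if the size of the violations is known?

A researcher who knows $\delta$ may inspect the comparison groups and discard those that appear to deviate. The thresholds survive any such procedure.

**Proposition 4.2.** *Let Assumptions 2.1 and 4.1 hold. Let $K\to\infty$ with $\delta^2/v=K^\beta$, where $\beta>0$ is fixed and $1/\beta$ is not an integer. Put $k=\lceil1/\beta\rceil$.*

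*(i) $\sqrt{\mathcal R(\delta)}/\delta\to k$, and a chain with at most $k$ links attains this limit.*

*(ii) Fix $\alpha\in(0,1)$. Any confidence interval with coverage at least $1-\alpha$ under Assumption 2.3 has expected length at least $(1-\alpha-o(1))\,2k\delta$ when parallel trends holds exactly. A valid interval of length $(2k+o(1))\delta$ exists.*

*(iii) Both conclusions also hold, with an average of chains, if group 2 has only $\nu$ units and the target is the average final-period effect $K^{-1}\sum_{j=2}^T\tau_{j,T}$.*

If the population means were known, the target could be located to within $\delta$. With sampling error, the best attainable accuracy is asymptotically an integer multiple of $\delta$. For $\beta<1$, neither of the two extreme estimators of $\tau_{2,T}$ comes within a constant factor of this accuracy. The never-treated estimator has standard deviation at least $\delta K^{(1-\beta)/2}$, and $ny+$ has worst-case bias $\delta H_K$.

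## 5 A tapered DID estimator

In this section, we study estimators whose variance is within a constant factor of that of $ny+$. Proposition 3.1 says that amplification depends on the *largest* weight each group ever receives. Under $ny+$, a group receives its largest weight just before it leaves. We therefore cap the weights of groups that are close to adoption.

Line up the units from the last adopter to the first, so that group $j$ occupies the interval $I_j=(N_j,N_j+n_j]$, with $N_\infty=0$. The groups in $R_s$ then fill $(0,N_s]$. For $0<a\le1$, let $b=ae^{1/a-1}$ and define
$$f_s(y)=\min\Big\{\frac b{N_s},\frac ay\Big\}1\{0<y\le N_s\},\qquad w^a_{j,s}=\int_{I_j}f_s(y)\,dy. \tag{5.1}$$
Direct integration gives
$$\int f_s=a+a\log(b/a)=1,\qquad\int f_s^2=\frac{\Psi(a)}{N_s},\qquad\Psi(a):=2ab-a^2=a^2\big(2e^{1/a-1}-1\big). \tag{5.2}$$

Let $\hat\tau_a$ be the estimator (2.1) with these weights. The weights depend only on $a$ and the group sizes, and they are the same for every target. The estimator is unbiased under the following PTA.

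**Assumption 5.1 (Tapered parallel trends).** For every treated group $g$ and every $s\ge g$ with $N_s>0$,
$$\Delta m_{g,s}=\sum_{j\in R_s}w^a_{j,s}\,\Delta m_{j,s}.$$

This assumption only specifies unobserved counterfactual changes, so it does not restrict pre-trends. At $a=1$, it is the PTA of M&S and $\hat\tau_1$ is $ny+$. If there is a never-treated group, all the weight moves to it as $a\to0$. The family therefore joins the two PTAs that M&S describe as non-nested.

**Proposition 5.1.** *Under Assumptions 2.1 and 2.2, in every design and for every $0<a\le1$,*
$$A(\hat\tau_a)\le1+a\log(N_g/N_t),\qquad\operatorname{Var}(\hat\tau_a)\le\Psi(a)\operatorname{Var}(ny+).$$

The next result shows that the function $\Psi$ cannot be improved by any estimator.

**Proposition 5.2.** *Let Assumptions 2.1 and 4.1 hold, and put $H=H_{K+1}-1$. For $0<a\le1$, every estimator with $A(\hat\tau)\le aH$ satisfies*
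$$\operatorname{Var}_{\theta_0}(\hat\tau)\ge v\big(1+\Psi(a)H\big).$$
*Consequently, for every fixed $0<a\le1$,*
$$\lim_{K\to\infty}\frac{V(a\log K)}{\operatorname{Var}(ny+)}=a^2\big(2e^{1/a-1}-1\big).$$

Since $A(ny+)\sim\log K$, the number $a$ is the limiting fraction of the bias of $ny+$ that one retains. The first reductions are cheap, with $\Psi(1/2)\approx1.11$ and $\Psi(1/3)\approx1.53$. Later ones are expensive, with $\Psi(1/4)\approx2.45$ and $\Psi(1/10)\approx162$. Because $\Psi(a)\to\infty$ as $a\to0$, a bounded efficiency loss in this rollout requires amplification of order at least $\log K$.

## 6 Magnitudes in a 33-period panel

The Clean Water Act application of M&S has 33 periods. Table 6.1 evaluates our formulas for a gradual rollout of that length. It is a calculation for this stylized design and does not use their data.

**Table 6.1: Amplification and variance under Assumption 4.1, $K=32$**

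| Estimator | Amplification | Variance$/v$ |
|---|---|---|
| Never-treated | 1 | 33 |
| Two links, using 6 groups and then 1 | 1.83 | 10.50 |
| Three links, using 10, 3 and 1 groups | 2.37 | 7.63 |
| Tapered, $a=1/2$ (upper bounds) | 2.74 | 5.62 |
| $ny+$ | 4.06 | 5.06 |

A single change of comparison group removes about two thirds of the variance of the never-treated estimator. Changing it every period halves the variance again, but more than doubles the worst-case bias.

The actual application is milder, since four of its 23 states are never treated. Ignoring facility weights, Proposition 3.1 bounds the amplification of $ny+$ there by $1+\sum_{r=5}^{22}1/r\approx2.6$.

## 7 Conclusion

We have studied the robustness and efficiency of staggered DID when each two-group, two-date violation of parallel trends is bounded. Under our common-covariance Gaussian model, chains of long differences are minimax up to a constant in every design. In the gradual rollout with random-walk errors, the order of the variance improves only at integer levels of amplification, and near-efficiency requires logarithmic amplification. The logarithmic amplification of the M&S estimator is therefore unavoidable there at its level of precision. Its constant can be reduced, and tapered weights do so at the smallest possible asymptotic cost in variance.

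## Appendix: Proofs

### A.1 Preliminaries

We repeatedly use *step configurations*, in which each path $m_{j,\cdot}$ is either zero or equal to $\delta1\{s\ge d_j\}$ for some date $d_j$. The difference of two such paths stays in $[0,\delta]$ or in $[-\delta,0]$. Every step configuration thus belongs to $\mathcal M(\delta)$.

**Lemma A.1.** *Suppose $A(\hat\tau)\le B<\infty$ and $\operatorname{Var}_{\theta_0}(\hat\tau)<\infty$. Then there is a linear estimator $\sum_j\sum_{s=2}^Tu_{j,s}\Delta\bar Y_{j,s}$ with amplification at most $B$ and no larger variance. Its weights satisfy*
$$\sum_ju_{j,s}=0\ \text{ for all }s,\qquad u_{j,s}=1\{j=g,\ s\le t\}\ \text{ whenever }s\ge j, \tag{A.1}$$
*and its bias is $\sum_{j,s}u_{j,s}\Delta m_{j,s}$.*

*Proof.* The Gaussian likelihood ratio is differentiable in $L^2(P_{\theta_0})$. Hence $\mu\mapsto E_\mu\hat\tau$ is differentiable at $\mu(\theta_0)$, with gradient $h_j=n_j\Sigma^{-1}\operatorname{Cov}_{\theta_0}(\bar Y_j,\hat\tau)$. Up to a constant, $\sum_jh_j'\bar Y_j$ is the least-squares projection of $\hat\tau$ on the group means, so its variance is no larger.

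Take any $\theta$ with $m\in\mathcal M(\delta)$. The untreated means of $\theta_0+c\theta$ lie in $\mathcal M(|c|\delta)$, and $\hat\tau$ is unbiased at $\theta_0$. Therefore
$$\big|c^{-1}(E_{\theta_0+c\theta}\hat\tau-E_{\theta_0}\hat\tau)-\tau_{g,t}\big|\le B\delta .$$
Letting $c\to0$ gives $|\sum_jh_j'\mu_j(\theta)-\tau_{g,t}|\le B\delta$.

Now set $\delta=0$. Group constants in $m$ give $\sum_sh_{j,s}=0$, so the estimator has the stated form with $u_{j,s}=\sum_{r\ge s}h_{j,r}$. Common time effects give $\sum_jh_{j,s}=0$. Unrestricted treatment effects give $h_{j,s}=1\{(j,s)=(g,t)\}$ for $s\ge j$. These identities imply (A.1) and the bias formula. ∎

The same argument, using only $\delta=0$, gives (A.1) for any estimator that is unbiased under exact parallel trends.

For $x=(x_2,\dots,x_T)$, extended by zero to all integers, let $Q(x)=\operatorname{Var}(\sum_sx_s\Delta Y_{is})$. The linear estimator in Lemma A.1 has variance $\sum_jQ(u_j)/n_j$.

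**Lemma A.2.** *Under Assumption 2.2, there are $c_1,\dots,c_{T-1}\ge0$ such that*
$$Q(x)=\frac12\sum_{\ell=1}^{T-1}c_\ell\sum_{s\in\mathbb Z}(x_s-x_{s+\ell})^2. \tag{A.2}$$
*If $1\le r<t$, $x_s\ge\varepsilon>0$ for $r<s\le t$, and $x_s=0$ for $s>t$, then $Q(x)\ge\varepsilon^2\gamma(t-r)/2$.*

*Proof.* Put $d_\ell=\gamma(\ell)-\gamma(\ell-1)$ for $\ell<T$, $d_T=0$, and $c_\ell=d_\ell-d_{\ell+1}\ge0$. Then $\gamma(h)=\sum_\ell c_\ell\min\{h,\ell\}$. Both sides of (A.2) equal $\gamma(h)$ on the indicator of an interval of length $h$. A quadratic form is determined by its values on interval indicators, so (A.2) follows.

For the last claim, keep only the terms with $\max\{r,t-\ell\}<s\le t$. There are $\min\{t-r,\ell\}$ of them for each $\ell$, and each is at least $\varepsilon^2$. ∎

### A.2 Proof of Proposition 3.1

(i) The bias of $\hat\tau_w$ is
$$\sum_j\sum_{s=g}^tw_{j,s}(\Delta m_{g,s}-\Delta m_{j,s})=\sum_j\int_0^{\max_sw_{j,s}}\ \sum_{s:\,w_{j,s}>z}(\Delta m_{g,s}-\Delta m_{j,s})\,dz .$$
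Each set $\{s:w_{j,s}>z\}$ is an interval. The inner sum thus telescopes, and it is at most $\delta$ in absolute value. This gives $A\le\sum_j\max_sw_{j,s}$. Equality holds when group $g$ is flat and each comparison group steps at a date at which its weight is largest.

(ii) Chain weights increase and then drop to zero, so (i) applies. For $i\ge2$, the largest weights of the groups in $R_{s_{i-1}}\setminus R_{s_i}$ sum to $1-N_{s_i}/N_{s_{i-1}}$. Those of the groups in $R_t$ sum to one.

For the variance, let $C_{ii'}$ be the covariance between one unit's outcome changes over links $i$ and $i'$. The comparison groups are nested, so the comparison term has variance
$$\sum_{i,i'}q_{\min\{i,i'\}}C_{ii'}=\sum_{l=1}^L(q_l-q_{l-1})\sum_{i,i'\ge l}C_{ii'}=\sum_{l=1}^L(q_l-q_{l-1})\gamma(t-s_{l-1}).$$
Group $g$ is independent of these groups and contributes $\gamma(t-g+1)/n_g$. ∎

### A.3 Proof of Proposition 3.2

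For (3.3), average the best chains with at most $k$ and at most $k+1$ links, with weights $k+1-B$ and $B-k$. The average has amplification at most $B$. The triangle inequality bounds its standard deviation.

To see that $A\ge1$, compare $\theta=0$ with the parameter in which $m_g$ steps up by $\delta$ at date $t$ and $\tau_{g,s}=-\delta$ for $s\ge t$. The two give the same distribution of the data. An estimator with finite amplification is unbiased at the first, so it has bias $\delta$ at the second.

For (3.2), it suffices to consider a linear estimator as in Lemma A.1. Put $\varepsilon=(k+1-B)/k\in(0,1]$. For $g\le e\le t$, define
$$X_e(s)=-\sum_{j\in R_e}u_{j,s}.$$
When $s\ge e$, all groups outside $R_e$ are treated. By (A.1),
$$X_e(s)=1\ \text{ for }e\le s\le t,\qquad X_e(s)=0\ \text{ for }s>t. \tag{A.3}$$

*Step 1: construct a chain.* Start with the endpoint $e=t$. Given an endpoint $e$, take as the preceding endpoint the largest $s\in\{g,\dots,e-1\}$ with $X_e(s)<\varepsilon$. If there is none, take $g-1$ and stop. This produces $g-1=s_0<\dots<s_L=t$. By construction and (A.3),
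$$X_{s_i}(s)\ge\varepsilon\ \text{ for }s_{i-1}<s\le t,\qquad X_{s_i}(s_{i-1})<\varepsilon\ \text{ for }i\ge2. \tag{A.4}$$

*Step 2: count the links.* For each $i\ge2$, let the groups in $R_{s_{i-1}}\setminus R_{s_i}$ step at date $s_{i-1}$. Let the groups in $R_t$ step at date $t$, and keep all other groups flat. These sets of groups are disjoint, so this is a step configuration. By (A.3), the bias equals
$$-\delta\Big[1+\sum_{i=2}^L\big(1-X_{s_i}(s_{i-1})\big)\Big].$$
If $L\ge k+1$, then (A.4) gives $B>1+k(1-\varepsilon)=B$, a contradiction. Hence $L\le k$, and the chain has variance at least $V_k$.

*Step 3: random-walk errors.* Here $Q(x)=\sigma^2\sum_sx_s^2$. For $s$ in link $i$, the Cauchy–Schwarz inequality and (A.4) give $\sum_{j\in R_{s_i}}u_{j,s}^2/n_j\ge\varepsilon^2/N_{s_i}$. The estimator's variance is therefore at least
$$\sigma^2\Big[\frac{t-g+1}{n_g}+\varepsilon^2\sum_{i=1}^L\frac{s_i-s_{i-1}}{N_{s_i}}\Big].$$
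Summation by parts in (3.1) shows that this is at least $\varepsilon^2$ times the variance of the chain.

*Step 4: general errors.* Define $p(y)=Q(u_j)^{1/2}/n_j$ for $y\in I_j=(N_j,N_j+n_j]$ and $j\in R_g$, with $N_\infty=0$. Set $p(y)=0$ for $y>N_g$, and let $P(y)=\int_0^yp$. The triangle inequality, (A.3), (A.4) and Lemma A.2 give
$$P(N_{s_i})^2\ge Q(X_{s_i})\ge\tfrac12\varepsilon^2\gamma(t-s_{i-1}).$$
Hardy's inequality (Hardy, Littlewood and Pólya, 1952, Theorem 327) states that $\int_0^\infty P(y)^2y^{-2}dy\le4\int_0^\infty p^2$ for $p\ge0$. Restrict the integral on the left to $(N_{s_1},\infty)$ and the intervals $(N_{s_i},N_{s_{i-1}})$, $i\ge2$. Since $P$ is nondecreasing,
$$\sum_{j\in R_g}\frac{Q(u_j)}{n_j}=\int p^2\ge\frac14\sum_{i=1}^LP(N_{s_i})^2(q_i-q_{i-1})\ge\frac{\varepsilon^2}8\sum_{i=1}^L(q_i-q_{i-1})\gamma(t-s_{i-1}).$$
By (A.1) and Lemma A.2, also $Q(u_g)\ge\gamma(t-g+1)/2$. The estimator's variance is thus at least $\varepsilon^2/8$ times the chain variance in (3.1). ∎

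### A.4 Proof of Corollary 3.1

The upper bound follows from Proposition 3.1. For the lower bound, we use the modulus argument of Donoho (1994). Let $\|\mu\|^2=\sum_jn_j\mu_j'\Sigma^{-1}\mu_j$. Let $|\theta|$ be the smallest $d$ with $m\in\mathcal M(d)$, which is a seminorm. Define
$$\omega=\sup\{\tau_{g,t}:|\theta|\le\delta,\ \|\mu(\theta)\|\le1\}.$$
For any $\theta$ in this set, $\int\min\{dP_\theta,dP_{-\theta}\}\ge2\Pr(N(0,1)>1)>0.31$. Since $(z-\tau_{g,t})^2+(z+\tau_{g,t})^2\ge2\tau_{g,t}^2$ for all $z$, we obtain $\mathcal R(\delta)\ge0.31\,\omega^2$. In particular, $\omega$ is finite.

By homogeneity, $|\tau_{g,t}|\le\omega\max\{|\theta|/\delta,\|\mu(\theta)\|\}$ for all $\theta$. Apply the Hahn–Banach theorem to the subspace of pairs $(\theta,\mu(\theta))$. This gives linear maps with
$$\tau_{g,t}=\ell_1(\theta)+\ell_2(\mu(\theta)),\qquad|\ell_1(\theta)|\le b_1|\theta|/\delta,\qquad|\ell_2(\mu)|\le b_2\|\mu\|,\qquad b_1+b_2\le\omega .$$
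The estimator $\ell_2(\bar Y)$ has variance at most $b_2^2$ and amplification at most $B=b_1/\delta$, so $B\ge1$.

Take $k=\lfloor2B\rfloor$. Then $B\ge k/2$ and $(k+1-B)/k\ge1/2$. By (3.2),
$$\omega^2\ge b_1^2+b_2^2\ge\frac{k^2\delta^2}4+\frac{V_k}{4\kappa}.$$
The result follows because $4/0.31<13$. ∎

### A.5 Proof of Proposition 4.1

In the rollout, index periods backward by $r=T+1-s$. Label the comparison groups by $x=1$ for the never-treated and $x=T+2-j$ otherwise. For $1\le r\le K$, group $x$ is untreated exactly when $x\le r$, and $N_s=\nu r$.

A linear estimator satisfying (A.1) has comparison weights $w_{x,r}=-u_{j,s}$, possibly negative, with
$$\sum_{x=1}^rw_{x,r}=1,\qquad\frac{\operatorname{Var}}v=1+\sum_{r=1}^K\sum_{x=1}^rw_{x,r}^2. \tag{A.5}$$
The Cauchy–Schwarz inequality bounds the last expression below by $1+H_K$, which confirms the efficiency of $ny+$.

A chain has endpoints $K+1=r_0>\dots>r_L=1$ and variance $v[1+\sum_i(r_{i-1}/r_i-1)]$. The ratios multiply to $K+1$. Pad them with ones if $L<k$. The inequality of arithmetic and geometric means then gives
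$$V_k/v\ge1+k\big((K+1)^{1/k}-1\big).$$
Conversely, take $\rho=\lceil(K+1)^{1/k}\rceil$ and $r_i=\min\{\rho^{k-i},K+1\}$, dropping empty links. Every ratio is at most $\rho$, so $V_k/v\le1+k(K+1)^{1/k}$. Now use (3.2) with $\kappa=1$, and $V(B)\le V_k$. ∎

### A.6 Proof of Proposition 4.2

*Upper bounds.* The chain constructed in A.5 has bias at most $k\delta$. Its variance is $O(vK^{1/k})=o(\delta^2)$, because $1/k<\beta$. This proves the upper bound in (i). The interval centered at this chain with half-length $k\delta+z_{1-\alpha/2}\sqrt{\operatorname{Var}}$ proves the upper bound in (ii).

*An undetectable direction.* Choose $\beta'>\beta$ with $(k-1)\beta'<1$, and let $\rho=\lfloor K^{\beta'}\rfloor$. Put $y_0=0$ and $y_i=\rho^{i-1}$ for $i=1,\dots,k$, so that $y_k=o(K)$. Take $K$ large enough that $\rho\ge2$ and $y_k\le K$.

Let $J_i=\{y_{i-1}+1,\dots,y_i\}$. Set $d_r=\delta/|J_i|$ for $r\in J_i$, and $d_r=0$ for $r>y_k$. In the period with index $r$, define the change in untreated means to be
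$$\Delta m^*=\begin{cases}0&\text{for comparison group }x,\text{ if }x\text{ and }r\text{ lie in the same }J_i,\\-d_r&\text{for every other group, including group }2.\end{cases}$$

Start all paths at zero and add back the common changes $d_r$. Each path is then either flat or rises monotonically by $\delta$ during one of the disjoint time windows $J_i$. The difference of any two paths stays in $[0,\delta]$ or in $[-\delta,0]$. Hence $m^*\in\mathcal M(\delta)$.

Set $\tau^*_{j,s}=m^*_{j,j-1}-m^*_{j,s}$ for $s\ge j$, so that observed means stop changing at adoption. Then $\tau^*_{2,T}=\sum_rd_r=k\delta$. In a period $r\in J_i$, the only observed means that change are those of the $y_{i-1}$ groups with $x\le y_{i-1}$.

We may add a constant to each group's path without affecting these properties. Minimizing over these constants, the norm $\|\mu\|$ of A.4 becomes the corresponding norm for first differences, whose covariance matrix is $\sigma^2I$. For the resulting $\theta^*$,
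$$\|\mu(\theta^*)\|^2=\frac{\delta^2}v\sum_{i=1}^k\frac{y_{i-1}}{|J_i|}=\frac{(k-1)K^\beta}{\rho-1}\to0 .$$

*Lower bounds.* Let $\theta_0$ satisfy exact parallel trends, with target value $\tau_0$. For $|c|\le1$, the parameter $\theta_0+c\theta^*$ satisfies Assumption 2.3 and has target $\tau_0+ck\delta$. Its distribution is within total variation $\eta_K\to0$ of $P_{\theta_0}$, uniformly in $c$ and $\theta_0$.

The two-point argument of A.4, with $c=\pm1$, gives $\mathcal R(\delta)\ge k^2\delta^2(1-2\eta_K)$. For a valid interval $CI$, Fubini's theorem gives, as in Pratt (1961),
$$E_{\theta_0}\operatorname{length}(CI)\ge k\delta\int_{-1}^1P_{\theta_0}(\tau_0+ck\delta\in CI)\,dc\ge2k\delta(1-\alpha-\eta_K).$$

*Part (iii).* The observed mean of group 2 does not change under $\theta^*$, so its size plays no role in the norm. We have $\tau^*_{j,T}=k\delta$ for all but at most $y_k=o(K)$ groups, and $0\le\tau^*_{j,T}\le k\delta$ for the rest. The new target thus equals $(k-o(1))\delta$ at $\theta^*$, and the lower bounds follow as before.

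For the upper bounds, estimate each $\tau_{j,T}$ by the chain of A.5, with $T+1-j$ in place of $K$, and average over $j$. The bias is at most $k\delta$. The $K$ treated-group terms are independent, each with variance at most $Kv$, so their average has variance at most $v$. The average of the comparison terms has variance at most $vk(K+1)^{1/k}$. The total standard deviation is therefore $o(\delta)$. ∎

### A.7 Proof of Proposition 5.1

The weight $w^a_{j,s}$ is nondecreasing in $s$ while $s<j$, and it is zero afterwards. Proposition 3.1(i) thus applies. The largest weights of the groups in $R_t$ sum to one. The other comparison groups fill $(N_t,N_g]$, so their largest weights sum to at most $\int_{N_t}^{N_g}(a/y)\,dy$. This proves the bound on amplification.

For the variance, set $f_s=0$ outside $g\le s\le t$. Apply (A.2), and then the Cauchy–Schwarz inequality on each $I_j$:
$$\sum_{j\in R_g}\frac{Q(w^a_j)}{n_j}\le\frac12\sum_\ell c_\ell\sum_s\int(f_s-f_{s+\ell})^2. \tag{A.6}$$
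Equality holds at $a=1$. We claim that each integral is at most $\Psi(a)$ times its value at $a=1$.

If at most one of the two dates lies in $[g,t]$, the claim follows from (5.2). Otherwise, call the dates $r<s$. The function $f_s-f_r$ is nonnegative on $(0,N_s]$, is nonpositive beyond, and integrates to zero. Since $f_r$ is nonincreasing, $\int f_r(f_s-f_r)\ge0$. Hence
$$\int(f_s-f_r)^2=\int f_s^2-\int f_r^2-2\int f_r(f_s-f_r)\le\Psi(a)\Big(\frac1{N_s}-\frac1{N_r}\Big).$$
At $a=1$, the integral equals $1/N_s-1/N_r$, which proves the claim.

Finally, group $g$ contributes the same variance for every $a$, and $\Psi(a)\ge1$ by (5.2) and the Cauchy–Schwarz inequality. ∎

### A.8 Proof of Proposition 5.2

By Lemma A.1, it suffices to consider weights as in (A.5). Let $M_x=\max\{0,\max_{r\ge x}w_{x,r}\}$. Let each group with $M_x>0$ step at a date at which its weight is largest, and keep the other groups flat. This step configuration shows that $\sum_xM_x\le aH$.

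With $b=ae^{1/a-1}$, define
$$\lambda_r=\frac b{r+1},\qquad z_{x,r}=\min\Big\{\lambda_r,\frac ax\Big\},\qquad\xi_{x,r}=\lambda_r-z_{x,r}\ge0 .$$
Expanding $(w_{x,r}-z_{x,r})^2\ge0$ gives
$$w_{x,r}^2\ge2\lambda_rw_{x,r}-2\xi_{x,r}M_x-z_{x,r}^2. \tag{A.7}$$
We sum (A.7) over $1\le x\le r\le K$. By (A.5), the first term sums to $2bH$. For the other two terms, comparing sums of nonincreasing functions with integrals gives
$$\sum_{r\ge x}\xi_{x,r}\le\int_x^{bx/a}\Big(\frac by-\frac ax\Big)dy=\frac ba-2b+a,$$
$$\sum_{x\le r}z_{x,r}^2\le\int_0^{r+1}\min\Big\{\lambda_r,\frac ay\Big\}^2dy=\frac{\Psi(a)}{r+1}.$$
Since $\Psi(a)=2ab-a^2$, we conclude that
$$\sum_{x,r}w_{x,r}^2\ge H\Big[2b-2a\Big(\frac ba-2b+a\Big)-\Psi(a)\Big]=\Psi(a)H .$$

For the limit, note that $H$ and $H_K$ both equal $\log K+O(1)$, and that $\Psi$ is continuous. For $a<1$, apply the bound just proved with $a\log K/H$ in place of $a$. For $a=1$, use the efficiency of $ny+$. The matching upper bound is Proposition 5.1 with $a-1/\log K$ in place of $a$, since $N_2/N_T=K$. ∎
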